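# Strong Duality for KL-Constrained Unlearning: A Short Proof via Hidden Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Khalafi, Ribeiro, and Ding (2026) model unlearning as staying close to a pretrained distribution while keeping a prescribed KL divergence from each distribution to be forgotten. Their main theorem says that this nonconvex problem has no duality gap, and their proof rests on Lyapunov's convexity theorem for vector measures. We give a shorter, elementary proof. Each constraint differs from the objective by an affine function, so the problem has an evident convex relaxation. Carathéodory's theorem and the intermediate value theorem show that the relaxation is exact, and any subgradient of its value is an optimal dual variable. The argument covers both directions of the KL divergence, needs no strict feasibility, and permits infinite constraint values. It also applies to finite sample spaces under explicit conditions.

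## 1. Introduction

A generative model that must forget a concept or a set of samples should otherwise change as little as possible. Khalafi, Ribeiro, and Ding (2026), hereafter KRD, express this requirement as a constrained optimization problem over distributions. Strong duality is the foundation of their framework, since it identifies the optimal models and justifies training in the dual domain.

The obstacle is that lower bounds on KL divergences define a nonconvex feasible set. KRD overcome it in four stages. They pass to unnormalized densities and add a multiplier for the total mass. They apply Lyapunov's theorem to a $2(m+2)$-dimensional vector measure, where $m$ is the number of constraints, to prove that an epigraph is convex. They take a supporting hyperplane and use strict feasibility to show that it is not vertical. Finally, they remove the extra multiplier.

In this work, we use the algebra of the KL divergence instead. Our contributions are as follows.

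(i) **Convex Reformulation.** The optimal value of each KL-constrained problem is the infimum of a maximum of one convex and $m$ affine functions; see (3).

(ii) **Elementary Proof.** Appendix B.1 contains the entire proof of the main theorem, Theorem 1 of KRD. Nonconvexity is handled by one lemma about a finite mixture. The forward KL case is the same argument, with a dimension count in place of Carathéodory's theorem.

(iii) **Weaker Hypotheses.** The KL results hold for all thresholds, with no feasibility assumption, and the constraint divergences may be infinite. They extend to suitable finite sample spaces, where Lyapunov's theorem is false (Remark 2).

Appendix A discusses earlier work and the origin of the ideas we use.

### 1.1 Summary of the problem formulations

Let $X\subseteq\mathbb R^d$ be a Borel set. Let $\Delta$ be the set of finite-valued probability densities on $X$, identified almost everywhere, and write $p(E)=\int_E p$. Fix a pretrained model $q\in\Delta$ and distributions $q_{\rm u}^1,\dots,q_{\rm u}^m\in\Delta$ to be unlearned. KRD study three problems.

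**Reverse KL-Constrained Unlearning.**
$$
\operatorname*{minimize}_{p\in\Delta}\ D_{\rm KL}(p\Vert q)\quad\text{subject to}\quad D_{\rm KL}(p\Vert q_{\rm u}^i)\ge b_i\ \text{ for } i\in[m]. \tag{RU}
$$

**Forward KL-Constrained Unlearning.**
$$
\operatorname*{minimize}_{p\in\Delta}\ D_{\rm KL}(q\Vert p)\quad\text{subject to}\quad D_{\rm KL}(q_{\rm u}^i\Vert p)\ge b_i\ \text{ for } i\in[m]. \tag{FU}
$$

**Likelihood-Constrained Unlearning.**
$$
\operatorname*{minimize}_{p\in\Delta}\ D_{\rm KL}(p\Vert q)\quad\text{subject to}\quad \mathbb E_p[q_{\rm u}^i]\le \epsilon_i\ \text{ for } i\in[m]. \tag{LU}
$$

In each problem, $K_0(p)$ denotes the objective. We write $\mathcal P$ for the set of admissible densities, as specified in Section 2, that have $K_0(p)<\infty$. The optimal value $P^\star$ is the infimum of $K_0$ over the feasible members of $\mathcal P$.

In (RU) and (FU), $K_i(p)\in[0,\infty]$ denotes the divergence in the $i$th constraint. With the convention $0\cdot\infty=0$, the Lagrangian, the dual function, and the dual value are
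$$
L(p,\lambda)=K_0(p)+\sum_{i=1}^m\lambda_i\big(b_i-K_i(p)\big),\qquad D(\lambda)=\inf_{p\in\mathcal P}L(p,\lambda),\qquad D^\star=\sup_{\lambda\ge0}D(\lambda). \tag{1}
$$
Weak duality, $D^\star\le P^\star$, holds because $L(p,\lambda)\le K_0(p)$ for feasible $p$.

**Background on Convex Analysis.** Besides Jensen's inequality and the convexity and positivity of the KL divergence, we use two textbook facts (Rockafellar, 1970, Theorems 17.1 and 23.4).

- *Carathéodory's theorem.* A convex combination of points in $\mathbb R^m$ is a convex combination of at most $m+1$ of them.
- *Subgradients.* If a convex function $V:\mathbb R^m\to[0,\infty]$ is finite near $b$, then some $\lambda\in\mathbb R^m$ satisfies $V(c)\ge V(b)+\lambda^\top(c-b)$ for all $c$.

## 2. Unlearning in Distribution Space

We treat the three problems in turn. The theorems and corollaries in this section carry the same numbers as their counterparts in KRD.

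### 2.1 Reverse KL-Constrained Unlearning

For Problem (RU), a density $p\in\Delta$ is *admissible* if $p\ll q$ and $p\ll q_{\rm u}^i$ for all $i$. Equivalently, $p$ vanishes outside
$$
S=\{x: q(x)>0\text{ and }q_{\rm u}^i(x)>0\text{ for all }i\}.
$$

**Assumption 1 (Admissibility).** An admissible density exists; that is, $q(S)>0$.

**Theorem 1 (Strong duality).** *Under Assumption 1, for every $b\in\mathbb R^m$, Problem (RU) satisfies $P^\star=D^\star<\infty$, and an optimal dual variable exists. Every solution $p^\star$ minimizes $L(\cdot,\lambda^\star)$ for every optimal dual variable $\lambda^\star$.*

The proof is in Appendix B.1, and its idea is as follows. The differences
$$
A_i(p):=K_i(p)-K_0(p)=\int p\log\frac{q}{q_{\rm u}^i}\ \in(-\infty,\infty] \tag{2}
$$
are affine in $p$, and the $i$th constraint reads $K_0(p)\ge b_i-A_i(p)$. This suggests the convex problem
$$
V(b):=\inf_{p\in\mathcal P}\ \max\big\{K_0(p),\ b_1-A_1(p),\ \dots,\ b_m-A_m(p)\big\}. \tag{3}
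$$
To see that (3) loses nothing, we must raise $K_0(p)$ to the displayed maximum while fixing $A(p)=(A_1(p),\dots,A_m(p))$. Concentrating $p$ on a few small cells raises $K_0$ as far as we like, and $m+1$ cells suffice to preserve $m$ affine quantities.

Theorem 1 yields the unlearning target of KRD.

**Corollary 1 (Optimal models).** *Under Assumption 1, every optimal dual variable satisfies $\sigma:=\mathbf 1^\top\lambda^\star\le1$. If $\sigma<1$ and $p^\star$ solves (RU), then $p^\star$ is the only minimizer of $L(\cdot,\lambda^\star)$, and*
$$
p^\star\ \propto\ \bigg(\frac{q}{\prod_{i=1}^m(q_{\rm u}^i)^{\lambda_i^\star}}\bigg)^{1/(1-\sigma)}\quad\text{on }S. \tag{4}
$$

We prove Corollary 1 in Appendix B.2.

**Remark 1 (Recovering the solution).** KRD take as given a solution of (RU) and a choice of minimizer $p^\star(\cdot;\lambda)$ of the Lagrangian. The last sentence of Theorem 1 is their identity $p^\star=p^\star(\cdot;\lambda^\star)$, and Corollary 1 shows that the choice is forced when $\sigma<1$. Two examples with $m=1$ show that these qualifications are necessary.

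(i) *A solution need not exist.* On $(0,1)$, take $q=1$, $q_{\rm u}^1\propto e^{-1/\sqrt x}$, and $b_1>K_1(q)$. The density $r=1/(2\sqrt x)$ has $K_0(r)<\infty$ and $K_1(r)=\infty$. Thus $(1-\theta)q+\theta r$ is feasible for every $\theta\in(0,1)$, and $P^\star=0$. This value is not attained, since $q$ is infeasible.

(ii) *When $\sigma=1$, a Lagrangian minimizer need not be feasible.* Take $q_{\rm u}^1=q$ and $b_1=1$. Then $\lambda^\star=1$ and $L(\cdot,1)$ is constant, so the infeasible density $q$ minimizes it.

### 2.2 Forward KL-Constrained Unlearning

For Problem (FU), the absolute continuity requirement is reversed.

**Assumption 2 (Admissibility).** The admissible densities are those $p\in\Delta$ with $q\ll p$ and $q_{\rm u}^i\ll p$ for all $i$.

**Theorem 2 (Strong duality).** *Under Assumption 2, for every $b\in\mathbb R^m$, Problem (FU) satisfies $P^\star=D^\star<\infty$, and an optimal dual variable exists. Every solution $p^\star$ minimizes $L(\cdot,\lambda^\star)$ for every optimal dual variable $\lambda^\star$.*

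Here the differences $K_i-K_0$ are affine in $\log p$, so the same argument works with geometric mixtures. The details are in Appendix B.3.

**Corollary 2 (Optimal models).** *Under Assumption 2, every optimal dual variable satisfies $\sigma:=\mathbf 1^\top\lambda^\star\le1$, and every solution of (FU) satisfies*
$$
(1-\sigma)\,p^\star=q-\sum_{i=1}^m\lambda_i^\star q_{\rm u}^i. \tag{5}
$$
*In particular, the right side is nonnegative, and it determines $p^\star$ when $\sigma<1$.*

We prove Corollary 2 in Appendix B.4.

### 2.3 Likelihood-Constrained Unlearning

Problem (LU) is already convex, and KRD treat it by standard convex duality. We include it for completeness and claim no simplification. Admissibility is as in Section 2.1, and the Lagrangian in (1) is replaced by
$$
L(p,\lambda)=K_0(p)+\sum_{i=1}^m\lambda_i\big(\mathbb E_p[q_{\rm u}^i]-\epsilon_i\big).
$$

**Assumption 3 (Feasibility).** Some admissible $\bar p$ satisfies $\mathbb E_{\bar p}[q_{\rm u}^i]<\epsilon_i$ for all $i$.

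**Theorem 3 (Strong duality).** *Under Assumption 3, Problem (LU) satisfies $P^\star=D^\star<\infty$, and an optimal dual variable exists. For any such $\lambda^\star$, every solution is proportional to $q\exp(-\sum_i\lambda_i^\star q_{\rm u}^i)$ on $S$.*

The proof is in Appendix B.5.

**Remark 2 (Finite sample spaces).** Let $X$ be a finite set with counting measure. Theorem 1 remains true for every $b$ such that
$$
(m+1)\max_x q(x)<e^{-P^\star}.
$$
Theorem 2 remains true whenever $q$ is positive on at least $m+2$ points. Appendix B.6 verifies both statements. Thus exact strong duality for these problems does not require non-atomicity.

## 3. Unlearning for Diffusion Models

KRD also optimize over a class $\mathcal S$ of score functions. In the reverse KL problem, $p$ is the law of the generated sample $x_0$. In the other two problems, $p$ is the law of the path $x_{0:T}$, and the likelihood constraints bound $\mathbb E_p[q_0^i(x_0)]$, where $q_0^i$ is the $i$th unlearning density of $x_0$. The proofs of their Theorems 4–6 use expressivity in the following form.

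**Assumption 4 (Expressivity).** The densities induced by scores in $\mathcal S$ are exactly the admissible densities on the relevant sample or path space.

**Theorem 4 (Strong duality).** *Let Assumption 4 hold, together with Assumption 1, 2, or 3, respectively, on the relevant space. Then the reverse KL, forward KL, and likelihood problems over $\mathcal S$ have no duality gap.*

This is a change of variables; see Appendix C.

## 4. Conclusion

Strong duality for KL-constrained unlearning follows from two properties. The constraints differ from the objective by affine terms, and the objective can be raised while those terms stay fixed. The second property reduces to linear algebra on a finite partition.

**Limitations.** As in KRD, the formulas for optimal models presuppose that a solution exists, and the results for diffusion models assume an idealized score class. We do not address restricted parametrizations or the convergence of primal–dual algorithms.

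## A. Related Work

**Strong duality in nonconvex functional programs.** The three formulations, their strong duality theorems, and the formulas for their solutions are due to KRD. We know of no earlier proof of Theorems 1 and 2 other than theirs. It follows a line of work that runs from the time-sharing condition of Yu and Lui (2006) to the use of Lyapunov's theorem by Luo and Zhang (2008) and Chamon et al. (2023). Kalogerias and Pougkakiotis (2022) and Rahimi et al. (2026) use infinite-dimensional versions of that theorem. These methods handle very general integrands by splicing two candidates along a suitable set. Our argument is specific to the KL divergence and needs no such set. Reading multipliers off a convex value function is classical (Rockafellar, 1970), and it also underlies the argument of Yu and Lui.

**Hidden convexity.** Exact convex relaxations are familiar in quadratic programming (Ben-Tal and Teboulle, 1996). The closest precedent for our argument is Beck (2007), who shows that one strictly convex quadratic and at most $n-1$ affine functions on $\mathbb R^n$ have a convex joint range. From that setting we borrow the idea of moving within a level set of the affine functions until the convex function reaches a desired value. Matching $m$ moments with $m+1$ components is a classical device (Richter, 1957). The behavior of KL divergences under arithmetic and geometric mixtures is standard in the theory of information projections (Csiszár and Matúš, 2003). Our contribution is to combine these ideas for (RU) and (FU).

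## B. Proofs in Section 2

### B.1 Proof of Theorem 1

**Lemma 1 (Raising the objective).** *For every $p\in\mathcal P$ and every real $t\ge K_0(p)$, some $\tilde p\in\mathcal P$ has $K_0(\tilde p)=t$ and $A(\tilde p)=A(p)$.*

*Proof.* Since $q$ is a density, parallel hyperplanes cut $X$ into finitely many cells, each of $q$-mass less than $e^{-t}/(m+1)$. Write $p=\sum_k w_kp_k$, where the $p_k\in\mathcal P$ are the conditionals of $p$ on the cells of positive $p$-mass. Their supports are disjoint, so for any probability vector $u$,
$$
K_0\Big(\sum_k u_kp_k\Big)=\sum_k u_k\big(K_0(p_k)+\log u_k\big),
$$
which is finite and continuous in $u$.

Suppose first that $A(p)=\sum_k w_kA(p_k)$ is finite. By Carathéodory's theorem, some mixture $r$ of at most $m+1$ of the $p_k$ has $A(r)=A(p)$. The set $E=\{r>0\}$ has $q(E)<e^{-t}$, so Jensen's inequality gives
$$
K_0(r)=-\mathbb E_r\log(q/r)\ \ge\ -\log q(E)\ >\ t.
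$$
By the intermediate value theorem, $\tilde p=(1-s)p+sr$ has $K_0(\tilde p)=t$ for some $s\in[0,1)$. Since $A$ is affine, $A(\tilde p)=A(p)$.

If some coordinates of $A(p)$ equal $+\infty$, apply Carathéodory's theorem to the other coordinates only. The infinite ones remain infinite at $\tilde p$ because $s<1$. ∎

*Proof of Theorem 1.* The set $\mathcal P$ is convex, and it is nonempty because it contains $q$ conditioned on $S$.

**Step 1: $P^\star\le V(b)$.** Given $p\in\mathcal P$, let $t$ be the maximum in (3). The density $\tilde p$ of Lemma 1 has objective $t$. It is feasible, since $K_i(\tilde p)=t+A_i(p)\ge b_i$. Hence $P^\star\le t$, and we take the infimum over $p$.

**Step 2: $V(b)\le D(\lambda)$ for some $\lambda\ge0$.** Since $K_0$ is convex and $A$ is affine, the maximum in (3) is jointly convex in $(p,b)$. Its infimum $V$ over $p$ is therefore convex. It is also finite and nondecreasing on $\mathbb R^m$, so it has a subgradient $\lambda\ge0$ at $b$.

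Let $p\in\mathcal P$, and let $c\in\mathbb R^m$ satisfy $c_i\le K_i(p)$ for all $i$. Then $c_i-A_i(p)\le K_0(p)$, so
$$
K_0(p)\ \ge\ V(c)\ \ge\ V(b)+\lambda^\top(c-b).
$$
Letting $c_i\uparrow K_i(p)$ gives $L(p,\lambda)\ge V(b)$. Hence $D(\lambda)\ge V(b)$.

**Step 3: Conclusion.** Steps 1 and 2 and weak duality give
$$
P^\star\le V(b)\le D(\lambda)\le D^\star\le P^\star.
$$
So all these numbers are equal and finite, and $\lambda$ is optimal. For any solution $p^\star$ and any optimal $\lambda^\star$,
$$
P^\star=D(\lambda^\star)\le L(p^\star,\lambda^\star)\le K_0(p^\star)=P^\star,
$$
so $p^\star$ minimizes $L(\cdot,\lambda^\star)$. ∎

### B.2 Proof of Corollary 1

*Proof.* Since $D(\lambda^\star)$ is finite, $L(\cdot,\lambda^\star)$ is finite and bounded below on $\mathcal P$. Lemma 1 raises all of $K_0,\dots,K_m$ by any common amount $\tau\ge0$, which changes $L$ by $(1-\sigma)\tau$. Hence $\sigma\le1$.

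Suppose $\sigma<1$. Let $g$ be the right side of (4), extended by zero outside $S$. Collecting logarithms gives
$$
L(p,\lambda^\star)=b^\top\lambda^\star+(1-\sigma)\int p\log(p/g).
$$
Let $S_n$ be the set on which $q$ and all the $q_{\rm u}^i$ lie in $[1/n,n]$, and put $Z_n=\int_{S_n}g$. For large $n$, the density $g\mathbf 1_{S_n}/Z_n$ lies in $\mathcal P$. Any minimizer $p$ of $L(\cdot,\lambda^\star)$ therefore satisfies
$$
-\infty<\int p\log(p/g)\le-\log Z_n.
$$
Letting $n\to\infty$ shows that $Z=\int g$ is finite and that $D_{\rm KL}(p\Vert g/Z)\le0$. Thus $p=g/Z$. By Theorem 1, $p^\star$ is such a minimizer. ∎

### B.3 Proof of Theorem 2

*Proof.* Put $A_i=K_i-K_0$ and define $V$ by (3). The set $\mathcal P$ contains the average of $q,q_{\rm u}^1,\dots,q_{\rm u}^m$, so $V$ is finite. Steps 1–3 of Appendix B.1 apply once we check that $V$ is convex and that Lemma 1 still holds.

*Convexity.* For $p,p'\in\mathcal P$ and $\theta\in(0,1)$, let $p_\theta=p^\theta(p')^{1-\theta}/Z$. The normalizer $Z$ is positive by admissibility, and $Z\le1$ by the arithmetic–geometric mean inequality. The density $p_\theta$ is admissible, and
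$$
K_j(p_\theta)=\theta K_j(p)+(1-\theta)K_j(p')+\log Z\qquad\text{for }j=0,\dots,m.
$$
Thus $K_0(p_\theta)\le\theta K_0(p)+(1-\theta)K_0(p')$ and $A(p_\theta)=\theta A(p)+(1-\theta)A(p')$. Using $p_\theta$ in (3) and taking infima over $p$ and $p'$ gives
$$
V(\theta b+(1-\theta)b')\le\theta V(b)+(1-\theta)V(b').
$$

*Raising the objective.* For $p\in\mathcal P$ and a bounded measurable $h$, put $Z(s)=\int pe^{sh}$ and $p_s=pe^{sh}/Z(s)$. Writing $q_{\rm u}^0:=q$, we have $p_s\in\mathcal P$ and
$$
K_j(p_s)=K_j(p)-s\int h\,q_{\rm u}^j+\log Z(s)\qquad\text{for }j=0,\dots,m. \tag{6}
$$
Cut $X$ into $m+2$ cells of positive $q$-mass. The functions constant on each cell form a space of dimension $m+2$. So some nonzero $h$ in this space satisfies the $m+1$ equations $\int h\,q_{\rm u}^j=0$. For this $h$, (6) gives $A(p_s)=A(p)$ and $K_0(p_s)=K_0(p)+\log Z(s)$.

Since $h\ne0$ and $\int hq=0$, the function $h$ is positive on some cell. That cell has positive $p$-mass because $q\ll p$. Hence the continuous function $\log Z(s)$ starts at $0$ and tends to $\infty$ as $s\to\infty$. It follows that $K_0(p_s)$ takes every value $t\ge K_0(p)$. ∎

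### B.4 Proof of Corollary 2

*Proof.* As in Appendix B.2, $L(\cdot,\lambda^\star)$ is finite on $\mathcal P$ and $\sigma\le1$. Apply (6) with $p=p^\star$ and any bounded measurable $h$:
$$
L(p_s,\lambda^\star)-L(p^\star,\lambda^\star)=(1-\sigma)\log Z(s)-s\int h\Big(q-\sum_i\lambda_i^\star q_{\rm u}^i\Big).
$$
By Theorem 2, this function of $s\in\mathbb R$ is minimized at $0$. Setting its derivative there to zero gives
$$
(1-\sigma)\int hp^\star=\int h\Big(q-\sum_i\lambda_i^\star q_{\rm u}^i\Big).
$$
Since $h$ is arbitrary, (5) follows. ∎

### B.5 Proof of Theorem 3

*Proof.* The function
$$
W(c)=\inf\{K_0(p):p\in\mathcal P,\ \mathbb E_p[q_{\rm u}^i]\le c_i\text{ for all }i\}
$$
is nonnegative, convex, and nonincreasing. For large $n$, conditioning $\bar p$ on $\{\bar p\le nq\}$ gives a strictly feasible member of $\mathcal P$. So $W$ is finite near $\epsilon$ and has a subgradient $-\lambda\le0$ there.

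The subgradient inequality at $c_i=\mathbb E_p[q_{\rm u}^i]$ gives $L(p,\lambda)\ge W(\epsilon)=P^\star$ whenever these expectations are finite. For general $p\in\mathcal P$, condition on $\{\max_iq_{\rm u}^i\le n\}$ and let $n\to\infty$. The objective converges by dominated convergence, and the expectations by monotone convergence. Thus $D(\lambda)\ge P^\star$, and weak duality gives $D(\lambda)=D^\star=P^\star$.

As in Step 3 of Appendix B.1, every solution minimizes $L(\cdot,\lambda^\star)$. With $g=\mathbf 1_S\,q\exp(-\sum_i\lambda_i^\star q_{\rm u}^i)$ and $Z=\int g$, we have
$$
L(p,\lambda^\star)=D_{\rm KL}(p\Vert g/Z)-\log Z-\epsilon^\top\lambda^\star,
$$
whose only minimizer is $g/Z\in\mathcal P$. ∎

### B.6 Proof of Remark 2

*Proof.* The proofs of Theorems 1 and 2 use Lebesgue measure only to form the cells. Theorem 2 needs $m+2$ cells of positive $q$-mass, which exist by hypothesis.

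For Theorem 1, Step 2 is unchanged, and with weak duality it gives $V(b)\le P^\star$. The infimum in (3) may therefore be restricted to those $p$ whose maximum $t$ satisfies $(m+1)\max_xq(x)<e^{-t}$. For such $t$, the proof of Lemma 1 works with singletons as cells. Steps 1 and 3 then go through. ∎

## C. Proofs in Section 3

### C.1 Proof of Theorem 4

*Proof.* The objectives and constraints depend on a score only through the density it induces. By Assumption 4, the primal value and the dual function over $\mathcal S$ equal those over admissible densities. Apply Theorem 1 on $X$, or Theorem 2 or 3 on $X^{T+1}$. In the last case, Appendix B.5 uses only that the functions inside the constraint expectations are measurable, nonnegative, and finite. This holds for $x_{0:T}\mapsto q_0^i(x_0)$. ∎
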